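# Optimal Testing in a Well-Mixed Epidemic Is NP-Hard to Approximate Under a Lockdown Calendar

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIDUR model of Niazi et al. describes the control of an epidemic by testing in one well-mixed population of size $N$. We consider a limited stockpile of tests and a known calendar of $H$ days, on each of which the infection rate takes one of two fixed values, one above and one below the recovery rate. For every $\varepsilon>0$, it is NP-hard to approximate the smallest epidemic peak within a factor $H^{2-\varepsilon}$, or the smallest cumulative number of infections within a factor $H^{1-\varepsilon}$. This holds both for constant testing rates, as in the constant optimal strategy for testing (COST), and for arbitrary dynamic policies. The exponents are sharp: using every test on the first day achieves the factors $O(H^2)$ and $O(H)$. In the hard instances, $N$ is exponential in $H$, and the stockpile is at least $N^{1-\varepsilon}$ but a vanishing fraction of $N$. With $\delta N$ additional tests, the optimal peak can be matched by a dynamic policy computed in time polynomial in the input length and $1/\delta$.

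## I. Introduction

A health authority with a limited stockpile of tests must decide when to use it. Niazi et al. [1], [2] study this question in the SIDUR model, whose control input is the number of tests per day. Their best-effort strategy for testing (BEST) stops the growth of an epidemic whose infection rate does not increase. Their COST policy is the constant rate that minimizes the peak for a given stockpile. For constant parameters and an approximate form of the model, they characterize it by two scalar equations. The model itself allows a piecewise constant infection rate, to account for lockdowns. Noting that constant testing may respond poorly to such changes, [1] asks for dynamic policies that minimize the peak or the cumulative number of infections.

With constant parameters, related problems have explicit solutions. These include isolation with limited resources [3], peak minimization with a limited duration [4] or budget [5], [6], and minimization of total incidence [7]. The hardness results that we know in this field come from discrete structure in the population, such as a contact network [8], [9] or a choice of test pools [10]. Many general control problems are also NP-hard [11]. These results do not apply to one fixed epidemic equation with a scalar input.

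In this paper, we show that a calendar of lockdowns is enough to make optimal testing intractable, and we determine the exponents of the best approximation factors achievable in polynomial time. Unless $\mathsf P=\mathsf{NP}$, no efficient method improves in the worst case by a factor $H^\varepsilon$ on the guarantees of spending the whole stockpile at once. We also show, without any complexity assumption, that the peak can have exponentially many local minima as a function of the constant testing rate. These are worst-case results, obtained with artificial calendars and a small stockpile per capita. On the positive side, we solve the dynamic peak problem for every calendar when $\delta N$ extra tests are allowed.

The proof makes the deviation between the tested and untested epidemics carry out a computation. Periodically forced epidemics with a renewed supply of susceptibles are known to be chaotic [12], [13]; here the supply is never renewed. The idea that rescaled compositions of Hénon-like maps reproduce general area-preserving dynamics is due to Turaev [14]. Encoding satisfiability in a sparse trigonometric polynomial goes back to Plaisted [15]. We need exponential accuracy from polynomially many open and closed days, and we prove the required versions of both ideas directly.

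Section II states the problem. Section III proves the lower bound, and Section IV gives the two upper bounds. Section V concludes.

## II. Model and Problem Statement

### A. Model Equations

The SIDUR model [1] divides the population into susceptible, undetected infected, detected infected, unidentified recovered and identified removed people:

$$
\begin{aligned}
\dot x_{\mathtt S}&=-\beta x_{\mathtt S}x_{\mathtt I}/N, &
\dot x_{\mathtt I}&=\beta x_{\mathtt S}x_{\mathtt I}/N-u\,x_{\mathtt I}/x_{\mathtt T}-\gamma x_{\mathtt I},\\
\dot x_{\mathtt D}&=u\,x_{\mathtt I}/x_{\mathtt T}-\rho x_{\mathtt D}, &
\dot x_{\mathtt U}&=\gamma x_{\mathtt I},\qquad \dot x_{\mathtt R}=\rho x_{\mathtt D}.
\end{aligned}
$$

Here $u$ is the testing rate and $x_{\mathtt T}=x_{\mathtt I}+(1-\theta)(x_{\mathtt S}+x_{\mathtt U})$ is the testable population. We do not approximate $x_{\mathtt T}$.

**Assumption 1.**

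1. The rational numbers $0\le\beta_-<\gamma<\beta_+$, $\rho>0$ and $\theta\in[0,1)$ are fixed.
2. An *instance* consists of a calendar and positive integers $N$, $x_{\mathtt I}(0)\le N/2$ and $r_{\max}$, written in binary. The *calendar* lists $H$ days, each either *open* ($\beta=\beta_+$) or *closed* ($\beta=\beta_-$).
3. Initially, everyone who is not undetected infected is susceptible.

Put $s=x_{\mathtt S}/N$, $i=x_{\mathtt I}/N$, $i_0=i(0)$, $r=r_{\max}/N$ and $v=u/x_{\mathtt T}$. Then

$$
\tfrac{d}{dt}\ln s=-\beta i,\qquad \tfrac{d}{dt}\ln i=\beta s-\gamma-v. \tag{1}
$$

The detected fraction $d=(x_{\mathtt D}+x_{\mathtt R})/N$ is at most $1-s$, and at most the number of tests used divided by $N$. Moreover,

$$
x_{\mathtt T}/N=\theta i+(1-\theta)(1-d)\le 1. \tag{2}
$$

### B. Control Input and Performance Criteria

A *policy* is a measurable $u\ge0$ with $\int_0^H u\,dt\le r_{\max}$. For $C>0$, the *constant policy* $u_C$ equals $C$ until time $r_{\max}/C$ and zero afterwards. The criteria are the peak and the cumulative fraction of infected people,

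$$
\mathcal P(u)=\max_{[0,H]}i,\qquad \mathcal Z(u)=1-s(H).
$$

They satisfy $\mathcal P\le\mathcal Z\le(1+\beta_+)H\mathcal P$. The COST problem is to minimize $\mathcal P(u_C)$ over $C$.

### C. Deviation from the Untested Epidemic

Let $(\bar s,\bar i)$ be the solution for $u=0$. For a small $h>0$, define

$$
w=(x,z)=\Big(\ln\frac{i}{\bar i},\ \frac1h\ln\frac{s}{\bar s}\Big),\qquad
a(t)=h\int_0^t\beta\bar s,\qquad c(t)=\frac1h\int_0^t\beta\bar i .
$$

By (1),

$$
\dot x=\dot a\,\frac{e^{hz}-1}{h}-v,\qquad \dot z=-\dot c\,(e^x-1). \tag{3}
$$

For $v=0$, this flow fixes the origin and preserves area. Over any time interval,

$$
\Delta a=h\gamma\,\Delta t+h\,\Delta\ln\bar i,\qquad \Delta\ln\bar s=-h\,\Delta c. \tag{4}
$$

Let $V$ be the integral of $v$ over the interval under discussion, and $w_0$ the initial value of $w$ there. As long as $|w|\le1$, Gronwall's inequality gives

$$
|w|\le e^{2(\Delta a+\Delta c)}(|w_0|+V). \tag{5}
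$$

This also holds for complex $w_0$. Norms are Euclidean. Constants denoted by $K$ or hidden in $O(\cdot)$ depend only on the fixed model parameters and on $\varepsilon$, unless stated otherwise.

## III. Hardness of Optimal Testing

**Theorem 1.** *Under Assumption 1, there is $p_0>0$ such that, for every $\varepsilon\in(0,1)$, it is NP-hard to distinguish between the following two cases:*

*(a) some constant policy has $\mathcal P\le H^{-2+\varepsilon}$ and $\mathcal Z\le H^{-1+\varepsilon}$;*

*(b) every policy has $\mathcal Z\ge\mathcal P\ge p_0$, even if the stockpile is doubled.*

*This holds for instances in which $N=2^{O(H)}$, $N^{1-\varepsilon}\le r_{\max}\le N$, and $x_{\mathtt I}\ge1$ on $[0,H]$ under every policy.*

Hence, for any class of policies that contains the constant ones, it is NP-hard to approximate $\inf\mathcal P$ within $H^{2-\varepsilon}$ or $\inf\mathcal Z$ within $H^{1-\varepsilon}$.

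The proof has three ingredients. Blocks of days apply prescribed linear maps to $w$. Sequences of blocks execute programs of quadratic shears. Such programs can evaluate a Boolean formula.

### A. Calendar Blocks

Fix $s_*\in(\gamma/\beta_+,1)$ and put $\chi=\beta_+s_*-\gamma>0$. We write the calendar one day at a time, while simulating the untested epidemic. We will check that $\bar s\ge(1+s_*)/2$ until the final reopening. An open day then raises $\ln\bar i$ by at least $\chi$, and a closed day lowers it by at least $\gamma-\beta_-$. Neither changes it by more than $\beta_+$.

To *hold at level $\ell$* means to open each day that starts with $\bar i\le\ell/2$ and to close each day that starts with $\bar i\ge2\ell$. Other days may be chosen freely. Within $O(1+|\ln(\bar i/\ell)|)$ days, $\bar i$ reaches the band $[\ell e^{-\beta_+}/2,\ 2\ell e^{\beta_+}]$, where it then stays.

Let $\eta$ be a small constant power of two, and let $h\le\eta^3$ and $i_0=\eta h^2$. Every block starts and ends in the band of level $\eta h^2$.

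The next proposition allows an exact linear part although the switching times are integers. The errors are absorbed in a coordinate frame $E$, which later blocks correct.

**Proposition 2.** *There are constants $\eta,\varrho>0$ and an integer $J\ge1$ with the following property. Each block boundary carries a matrix $E\in SL_2(\mathbb R)$, independent of the policy and initially equal to $I$, with $\|E-I\|\le1/10$. Put $\omega=E^{-1}w$.*

*(i) Given $M\in SL_2(\mathbb Q)$ with $\|M\|\le2$, one can append a block of $O(1/h)$ days, called an $M$-block, during which $\bar i=O(h^2)$ and $\ln\bar s$ falls by $O(h)$. If $|\omega|+V\le\varrho$, then $|w|\le1$ throughout the block, and the new value of $\omega$ is*

$$
\omega^+=M\omega+Q(\omega)+O(|\omega|^3+V). \tag{6}
$$

*Here $Q$ is a homogeneous quadratic map, independent of the policy, with coefficients at most $J$ in absolute value.*

*(ii) After any $M$-block, one can append a special block. It has the same properties for $M=I$, except that the coefficients of $Q$ are $O(1)$ and the coefficient of $\omega_1^2$ in its second component lies in $[8J,10J]$.*

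*Proof.* In this proof, the constants in error terms do not depend on $\eta$. For bounded $\alpha\ge0$, define two kinds of segments.

- A *drift* holds at level $\eta h^2$ for $\lceil\alpha/(\gamma h)\rceil$ days. By (4), $\Delta a=\alpha+O(h)$ and $\Delta c=O(\eta)$.
- A *kick* holds at level $h^2/\eta$ until $\Delta c$ reaches $\alpha$, up to $O(\eta)$, and then returns to the band of level $\eta h^2$.

In a kick, the ascent and descent take $O(\ln(1/\eta))$ days, and each day adds $O(h/\eta)$ to $c$. In the upper band, $\dot c\ge\dot a/(K\eta)$, so by (4) the stay there lasts $O(1+\eta/h)$ days. Since $h\le\eta^3$, a kick has $\Delta a=O(\eta)$ and $\Delta c=\alpha+O(\eta)$.

By (3) and (5), the untested maps of these segments are, on a small complex ball, within $O(\eta)$ of

$$
\mathcal T_\alpha(x,z)=(x+\alpha z,\ z),\qquad \mathcal K_\alpha(x,z)=(x,\ z-\alpha(e^x-1)).
$$

Consider a *word* of boundedly many segments. Its untested map is holomorphic and bounded on a ball whose radius does not depend on $\eta$ or $h$. It is within $O(\eta)$ of the corresponding ideal composition. By Cauchy's estimates, the same holds for its first and second derivatives at the origin, and its cubic remainder is uniformly bounded. By Gronwall's inequality, testing changes the endpoint by $O(V)$.

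The derivative of $\mathcal T_1\circ\mathcal K_3$ at the origin is $\begin{pmatrix}-2&1\\-3&1\end{pmatrix}$, whose cube is $I$. Thus the inverses of the derivatives of $\mathcal T_1$ and $\mathcal K_3$ are also derivatives of ideal words. It follows that bounded triangular shears of either sign are available. By Gaussian elimination, each matrix in $SL_2(\mathbb R)$ of norm at most 3 is a product of four bounded shears. It is therefore the derivative of an ideal word of bounded length and parameters.

For (i), choose a word whose ideal derivative is within $\eta$ of $ME^{-1}$. A fixed finite list of words suffices. Let $A\in SL_2(\mathbb R)$ be its actual derivative, and define the new frame by $E^+=AEM^{-1}$. Then

$$
E^+-I=(A-ME^{-1})EM^{-1}=O(\eta),
$$

so frame errors do not accumulate. In the new frame, the linear part is exactly $M$, which gives (6). The bound on $Q$ does not depend on $\eta$, and we take it as $J$.

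For (ii), the first three images of $(x,0)$ under $\mathcal T_1\circ\mathcal K_3$ are, modulo $x^3$,

$$
\big(-2x-\tfrac32x^2,\ -3x-\tfrac32x^2\big),\quad \big(x-\tfrac92x^2,\ 3x-3x^2\big),\quad \big(x+\tfrac92x^2,\ 9x^2\big).
$$

Quadratic parts add when maps tangent to the identity are composed. Hence $(\mathcal T_1\circ\mathcal K_3)^{3J}$ has derivative $I$, and its required coefficient is $9J$. Use this word and put $E^+=AE$. The errors in the frame and in the coefficient are $O(\eta)$, with a constant depending on $J$. Choosing $\eta$ after $J$ completes the proof. ∎

From now on, $\eta$ is fixed. Let $D=\operatorname{diag}(2,1/2)$ and $R(x,z)=(z,-x)$.

**Proposition 3.** *Apply $m$ consecutive $D$-blocks, starting from $\omega_0$. If $\mu=2^m(|\omega_0|+V)$ is below a suitable constant, then*

$$
\omega_m=D^m\omega_0+\big(O(\mu^2+2^mV),\ O(\mu^2+V)\big).
$$

*Proof.* By (6), $\omega_k=D\omega_{k-1}+e_k$ with $|e_k|\le K(|\omega_{k-1}|^2+V_k)$, where $K\ge1$ and $\sum V_k=V$. Suppose that $|\omega_j|\le2K2^{j-m}\mu$ for all $j<k$. Then

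$$
2^{m-k}|\omega_k|\le 2^m|\omega_0|+\sum_{j\le k}2^{m-j}|e_j|\le K\mu+O(\mu^2)\le2K\mu .
$$

So this bound holds for every $k$. The claim follows by summing $D^{m-k}e_k$ in each coordinate. ∎

### B. Execution of Programs

A *program* is a list of instructions, each of which is $R$, $D$, $D^{-1}$, or a shear

$$
(x,z)\mapsto(x,\ z+f(x)),
$$

where $f$ is a rational polynomial of degree at most two. We identify a program with the composed map. Its inverse is again a program.

A program has *size at most $B$* on a set of inputs if its length and the bit lengths of its coefficients are at most $B$, and all its intermediate points have norm at most $2^B$.

**Proposition 4.** *Let $G$ have size at most $B$ on $[-1,1]\times\{0\}$, with $B$ large, and put $\lambda=2^{-B^3}$. One can append $O(B^7)$ blocks with the following property. If $V\le\lambda^2$ and initially $\omega/\lambda=(X,0)+O(\lambda)$ with $|X|\le1$, then finally*

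$$
\big|\omega/\lambda-\big(G(X,0)-G(0,0)\big)\big|\le2^{-B}.
$$

*Proof.* Subtract the orbit of the origin from the orbit of $(X,0)$. The difference follows the same instructions, with each $f$ replaced by $f(o+\cdot)-f(o)$, where $o$ is the current first coordinate of the orbit of the origin. The new polynomials have no constant term, and their coefficients are at most $2^{O(B)}$. We round these coefficients to accuracy $\lambda$.

Every instruction is $2^{O(B)}$-Lipschitz near the orbit. It thus suffices to execute each one on $\zeta=\omega/\lambda$ with error $2^{O(B)}\lambda^{1/2}$, using $O(B^6)$ blocks. The total error is then $2^{O(B^2)}\lambda^{1/2}\le2^{-B}$.

*Linear instructions.* The maps $R$ and $D^{\pm1}$ need one block each. A linear shear can be written as $D^{-m}MD^m$, where $m=O(B)$ and $M$ is a shear with coefficient in $[-1,1]$. In each case, (6) gives an error of $2^{O(B)}\lambda$.

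*Quadratic shears.* It remains to add $\kappa\zeta_1^2$ to $\zeta_2$, where $|\kappa|\le2^{O(B)}$. Conjugation by $-I$ changes the sign of $\kappa$, so assume $\kappa>0$. If $\kappa<\lambda^{1/2}$, do nothing. Otherwise, choose $m\ge1$ with

$$
12J\lambda8^m\le\kappa\le100J\lambda8^m .
$$

A *pass* consists of $m$ $D$-blocks, one special block, and $m$ $D^{-1}$-blocks. During the pass, write $\omega=\lambda D^j\zeta$, where $j$ rises from $0$ to $m$ and returns to $0$.

Consider a block that takes $j$ to $j^+$, and let $q$ be the coefficient of $\omega_1^2$ in the second component of its $Q$. By (6), this block adds

$$
\lambda\,2^{j^++2j}\,q\,\zeta_1^2
$$

to $\zeta_2$. Every other quadratic monomial, in either component, has coefficient $O(\lambda2^m)$. The cubic remainder is $O(\lambda^216^m|\zeta|^3)$, and testing contributes $O(2^mV/\lambda)$. Since $\lambda8^m\le2^{O(B)}$, these three errors are at most $2^{O(B)}\lambda^{2/3}$ while $|\zeta|\le2^{O(B)}$. By induction over the blocks, this bound on $\zeta$ persists and (6) remains applicable.

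Up to these errors, $\zeta_1$ is constant during the pass. The pass therefore adds $\kappa'\zeta_1^2$ to $\zeta_2$, where $\kappa'$ is the sum of the displayed coefficients. The special block contributes between $8J\lambda8^m$ and $10J\lambda8^m$. The other blocks contribute, in absolute value, at most

$$
J\lambda\big(\tfrac14+\tfrac12\big)\sum_{j\le m}8^j\le J\lambda8^m .
$$

Hence $0.07\kappa\le\kappa'\le\kappa$. The number $\kappa'$ does not depend on the policy, so we can compute it and repeat with $\kappa-\kappa'$. After $O(B^3)$ passes of $O(B^3)$ blocks each, the remainder is below $\lambda^{1/2}$. The accumulated error is $2^{O(B)}\lambda^{1/2}$, as required. ∎

### C. Encoding of a Boolean Formula

A program cannot simply iterate a quadratic polynomial, because all its instructions are invertible. It can, however, add the derivative of such an iterate to $z$.

**Proposition 5.** *Let $f=f_k\circ\dots\circ f_1$, where the $f_j$ are rational polynomials of degree at most two. Let $\kappa\in\mathbb Q$, and let $\Lambda$ be an interval. Suppose that $k$ and the bit lengths of $\kappa$ and of the coefficients are at most $b$. Suppose also that $x$ and all partial compositions are bounded by $2^b$ within distance 1 of $\Lambda$. Then one can compute, in time polynomial in $b$, a program of polynomial size on $\Lambda\times[-2^b,2^b]$ that is there within $2^{-b}$ of*

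$$
(x,z)\mapsto(x,\ z+\kappa f'(x)).
$$

*Proof.* For a small power of two $\sigma$, put

$$
\Phi_j(x,z)=(f_j(x)-\sigma^jz,\ \sigma^{-j}x),\qquad \Phi=\Phi_k\circ\dots\circ\Phi_1 .
$$

Each $\Phi_j$ is a shear followed by $R^3$ and a power of $D$. The successive first coordinates satisfy

$$
y_{-1}=z,\qquad y_0=x,\qquad y_j=f_j(y_{j-1})-\sigma y_{j-2}.
$$

Our program applies $\Phi$, adds $\kappa$ to the second coordinate, and applies $\Phi^{-1}$. Since $\Phi$ has Jacobian determinant one, this is exactly the time-$\kappa$ flow of the vector field $(-\partial_zy_k,\ \partial_xy_k)$.

Within distance 1 of $\Lambda$, the partial compositions have first and second derivatives at most $2^{O(b^2)}$. Restrict $|z|$ to be at most $2^b+|\kappa|\sup|f'|+1=2^{O(b^2)}$. On the resulting rectangle, induction on $j$ gives

$$
\|y_j-f_j\circ\dots\circ f_1\|_{C^1}\le2^{O(b^2)}\sigma .
$$

The vector field is thus within $2^{O(b^2)}\sigma$ of $(0,f'(x))$. For $\sigma=2^{-Kb^2}$ with $K$ large, the flow stays in the rectangle and ends within $2^{-b}$ of the target.

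The intermediate points of the program are those of $\Phi$ at the two endpoints of the flow. Their norms are at most $2^{O(b^2)}\sigma^{-k}$. ∎

We reduce from 3-SAT with three distinct variables in each clause. By adding unused variables, we may assume that there are $n$ variables and at most $n$ clauses, with $n$ large. We may also assume that the all-true assignment does not satisfy the formula.

**Proposition 6.** *From such a formula, one can compute in polynomial time a program $G$ of polynomial size on $[-1,1]\times\{0\}$ such that*

$$
\big|G(x,0)-G(0,0)-(4^ng(x),0)\big|\le2^n,\qquad |x|\le1, \tag{7}
$$

*for a function $g:[-1,1]\to[0,1]$ with the following properties.*

*(i) If the formula is unsatisfiable, then $g\le2^{-n}$ everywhere.*

*(ii) If it is satisfiable, every subinterval of length $2^{-n}$ contains a point with $g\ge1/2$ and a point with $g\le2^{-n}$.*

*Proof.* Put $\Omega=4^n$. Make variable $j$ true with probability $(1+\cos\Omega^jx)/2$, independently for each $j$, and let $F(x)\in[0,n]$ be the expected number of violated clauses. Then $F(0)\ge1$, and $F\ge1$ everywhere if the formula is unsatisfiable.

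Fix an assignment and a point $x_0$. For $j=1,\dots,n$, choose $x_j$ within $\pi\Omega^{-j}$ of $x_{j-1}$ so that $\Omega^jx_j$ equals $0$ modulo $2\pi$ if variable $j$ is true, and $\pi$ otherwise. Then $|x_n-x_j|\le2\pi\Omega^{-j-1}$ for all $j\ge0$. So $x_n$ is within $2\pi/\Omega$ of $x_0$, and $F(x_n)$ is within $3\pi n/\Omega$ of the number of clauses violated by the assignment.

Let $m\in[4n^2,8n^2)$ be a power of two, and define

$$
g=(1-F/n)^{m-1}.
$$

For large $n$, we have $g\le2^{-n-2}$ when $F\ge1/2$, and $g\ge1/2$ when $F\le3\pi n/\Omega$. This proves (i). Applying the preceding construction to a satisfying assignment and to the all-true assignment proves (ii).

Expanding the products writes $F$ as a constant plus $O(n)$ rational multiples of $\cos\nu x$, with integers $1\le\nu\le3\Omega^n$. To produce one such cosine, put $t=\nu x-\pi/2$ and $l=2^k\ge|t|$. Start from $1-t^2/(2l^2)$ and apply $y\mapsto2y^2-1$ a total of $k$ times. All partial results lie in $[-1,1]$, and the final one is $T_l(1-t^2/(2l^2))$, where $T_l$ is the Chebyshev polynomial.

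We have $T_l(\cos(t/l))=\cos t$, and $|T_l'|\le l^2$ and $|T_l''|\le l^4$ on $[-1,1]$. Hence the $t$-derivative of the final result differs from $-\sin t=\cos\nu x$ by at most $(|t|^3+|t|^5)/l^2$. Take $k$ polynomially large and replace $\pi/2$ by a close rational number. Proposition 5 then adds any required multiple of $\cos\nu x$ to $z$, to any polynomial number of bits.

The function $y\mapsto(1-y/n)^{m-1}$ is a constant multiple of the derivative of $(1-y/n)^m$. The latter is an affine map followed by $\log_2m$ squarings, with partial results at most $3^m$ on $[-2,n+2]$. So Proposition 5 applies to it too.

We can therefore approximate the sequence

$$
(x,0)\mapsto(x,F)\overset{R}{\mapsto}(F,-x)\mapsto(F,\ 4^ng-x)\overset{R}{\mapsto}(4^ng-x,\ -F).
$$

It consists of $O(n)$ ideal maps, each with Lipschitz constant $2^{\operatorname{poly}(n)}$ near its inputs. Polynomially many bits of accuracy thus make the final error at most 1. Since $g(0)\le2^{-n-2}$, subtracting the value at $x=0$ gives (7). ∎

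### D. Proof of Theorem 1

Let $G$ be the program of Proposition 6, and let $B\ge n$ be a polynomial bound on its size. Put

$$
\lambda=2^{-B^3},\qquad h=2^{-\lceil(24/\varepsilon)\log_2B\rceil},\qquad r=c_0\lambda^2,
$$

where $c_0$ is a small constant power of two. By (2), any policy that uses at most $2r_{\max}$ tests has

$$
\int_0^Hv\,dt\le\frac{4r}{1-\theta}\le\lambda^2 .
$$

The calendar has four stages. The first three use $O(B^7)\le h^{-\varepsilon/3}$ blocks, so they lower $\ln\bar s$ by only $O(h^{1-\varepsilon/3})$.

*Stage 1: reading the policy.* Apply $\log_2(1/\lambda)$ $D$-blocks. Initially $\omega=0$, so Proposition 3 gives

$$
\omega/\lambda=(X,\ O(\lambda)),\qquad |X|=O(c_0).
$$

Choose $c_0$ so that $|X|\le1$ for all policies that use at most $2r_{\max}$ tests.

The constant policy with $C=r_{\max}$ uses all its tests on day one, and has $V\ge r$ by (2). On that day $\Delta a+\Delta c=O(h)$, so $w(1)=(-V,0)+O(hV)$. The untested solution of (3) starting from $(-V,0)$ satisfies the same estimate. The first block therefore ends at $\omega=D(-V,0)+O(hV+V^2)$. Applying Proposition 3 to the remaining blocks gives $X\le-c_0/2$.

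Now $X$ is continuous in $C$ and tends to zero as $C\to0$. Hence constant policies attain every $X\in[-c_0/2,0)$.

*Stage 2: evaluating the formula.* Execute $G$ by Proposition 4. By (7),

$$
\omega=\lambda4^n\big((g,0)+O(2^{-n})\big),\qquad g=g(X).
$$

*Stage 3: amplifying the result.* For a small constant power of two $c_1$, apply $\log_2(c_1/(\lambda4^n))$ $D$-blocks and then an $R$-block. Proposition 3 and (6) give

$$
\omega=(0,\ -c_1g)+O(c_1^2g^2+2^{-n}).
$$

Recall that $w=E\omega$ with $\|E-I\|\le1/10$. For $c_1$ small enough, we obtain

$$
g\le2^{-n}\ \Rightarrow\ |w|=O(2^{-n}),\qquad\quad g\ge\tfrac12\ \Rightarrow\ |x|\le1,\ \ z\le-c_1/4. \tag{8}
$$

*Stage 4: waiting and reopening.* Put

$$
L=\lceil K_0\ln(1/h)\rceil,\qquad W=\Big\lceil\frac{32\beta_+L}{c_1\gamma h}\Big\rceil,
$$

where $K_0$ is a large constant. Hold at level $h^3$ for $W$ days, and then open for $L$ days. During the hold, (4) and the bounds on $\bar i$ give

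$$
h\gamma W/2\le\Delta a=O(L),\qquad \Delta c=O(hL).
$$

At its end, $\bar i=\Theta(h^3)$. For large $n$, we still have $\bar s\ge(1+s_*)/2$, as was assumed in Section III-A.

After the reopening, $\bar i$ grows at rate at least $\chi$ while $\bar s\ge s_*$. Since $\bar i\le1$, a large $K_0$ forces $\bar s$ to reach $s_*$ within the $L$ days. Until then, $d\bar i/dt\ge\chi\bar i\ge-(\chi/\beta_+)\,d\bar s/dt$. The untested peak is therefore at least

$$
2p_0:=\frac{\chi(1-s_*)}{2\beta_+}.
$$

*Policies with $g\le2^{-n}$.* By (5) and (8), $|w|\le e^{O(L)}2^{-n}$ during the hold. The right-hand side of (1) is $\beta_+$-Lipschitz in $(\ln s,\ln i)$ for $s,i\le1$. So $|\ln(i/\bar i)|\le e^{O(L)}2^{-n}$ during the last $L$ days as well. Since $L=O(\log n)$, this bound tends to zero. Hence $\mathcal P\ge p_0$.

*Policies with $g\ge1/2$.* By (3), $\dot z\le\dot c$, so $z\le-c_1/8$ throughout the hold. Consequently $\dot x\le-(c_1/16)\dot a$, and $x$ falls by at least $\beta_+L$. The hold thus ends with $i=O(h^3e^{-\beta_+L})$, and $i=O(h^3)$ during the last $L$ days.

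At all earlier times, $x\le1$ and $\bar i=O(h^2)$. Therefore $\mathcal P=O(h^2)$ and $\mathcal Z=O(Hh^2)$. Since $1/h\le H=O(h^{-1-\varepsilon/3})$, we have $h=O(H^{-1+\varepsilon/3})$. For large $n$, this gives $\mathcal P\le H^{-2+\varepsilon}$ and $\mathcal Z\le H^{-1+\varepsilon}$.

*The two cases.* If the formula is unsatisfiable, every policy using at most $2r_{\max}$ tests has $g\le2^{-n}$, which is case (b). If it is satisfiable, Proposition 6(ii) and Stage 1 give a constant policy with $g\ge1/2$, which is case (a).

*The integer data.* The calendar does not depend on $N$. Take $N=2^{(\lceil2\gamma\rceil+1)H}$. Since $H\ge B^{24}$, both $Ni_0$ and $r_{\max}=Nr$ are integers, and $r_{\max}\ge N^{1-\varepsilon}$. By (1), every policy has $x_{\mathtt I}\ge Ni_0e^{-\gamma H-1}\ge1$.

*Running time.* The horizon $H$ is polynomial in $n$. The construction needs the untested solution, the frames $E$, and the maps $Q$, each to polynomially many bits. On each day, the untested vector field (1) is analytic and bounded on a fixed complex neighbourhood of $\{\ln s\le0,\ \ln i\le0\}$. Taylor's method with a fixed step therefore computes its flow, with first and second derivatives, in time polynomial in the number of bits (see also [16]).

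Rounding errors in the flow and in the recursion for $E$ grow by at most $2^{O(H)}$. Every comparison in the construction has slack, so no exact equality test is needed. The reduction thus runs in polynomial time. ∎

**Remark 1.** In these instances, $x_{\mathtt T}\ge(1-\theta)N/2$. Taylor's method therefore also evaluates any piecewise constant policy with rational data in polynomial time. Finding such a policy within the stated approximation factors is thus NP-hard as well.

### E. Consequence for the COST Policy

**Proposition 7.** *For every $\varepsilon\in(0,1)$, there are $\alpha>0$ and instances with arbitrarily large $H$ that admit testing rates $C_1<C_2<\dots<C_{2k}$, with $k\ge2^{H^\alpha}$, such that*

$$
\mathcal P(u_{C_{2j-1}})\le H^{-2+\varepsilon},\qquad \mathcal P(u_{C_{2j}})\ge p_0,\qquad j=1,\dots,k .
$$

*Proof.* Apply the construction to satisfiable formulas. By Proposition 6(ii), the interval $[-c_0/2,0)$ contains a decreasing sequence of at least $2^n/K$ points at which, alternately, $g\ge1/2$ and $g\le2^{-n}$. For each point, take the least $C$ for which $X$ equals that point. These rates increase, because $X$ is continuous in $C$ and tends to zero as $C\to0$. Finally, $H$ is polynomial in $n$. ∎

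The peak therefore has at least $k-1$ local minima as a function of $C$. Using the same stockpile faster can multiply it by $p_0H^{2-\varepsilon}$.

## IV. Testing Policies Computable in Polynomial Time

### A. Immediate Use of the Stockpile

Let $u^\circ$ be the constant policy with $C=r_{\max}$, which uses every test on day one. Its performance shows that both exponents in Theorem 1 are sharp.

**Proposition 8.** *Under Assumption 1, every policy $u$ satisfies*

$$
\mathcal P(u^\circ)\le KH^2\,\mathcal P(u),\qquad \mathcal Z(u^\circ)\le KH\,\mathcal Z(u).
$$

*Proof.* Write $\mathcal P$ and $\mathcal Z$ for the criteria of $u$. If $\mathcal Z\ge1/(2H)$, both bounds follow from $\mathcal Z\le(1+\beta_+)H\mathcal P$ and $\mathcal P(u^\circ)\le\mathcal Z(u^\circ)\le1$. So assume $\mathcal Z<1/(2H)$. On $[0,1]$, we have $i^\circ\le e^{\beta_+}i_0$, and $i_0\le\mathcal P\le\mathcal Z$.

If $r\ge\beta_+H$, then (1) and (2) give $i^\circ(t)\le i_0e^{-\gamma t}$ for $t\ge1$. Both criteria of $u^\circ$ are then $O(i_0)$.

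Now let $r<\beta_+H$. Under $u$, we have $s\ge1-\mathcal Z$ and $x_{\mathtt T}\ge(1-\theta)(1-\mathcal Z)N$. Under $u^\circ$, we have $x_{\mathtt T}\le(1-\theta+e^{\beta_+}\mathcal Z)N$ on day one. For $t\ge1$, it follows that

$$
\ln\frac{i^\circ(t)}{i(t)}\le\beta_+H\mathcal Z+\frac{r}{(1-\theta)(1-\mathcal Z)}-\frac{r}{1-\theta+e^{\beta_+}\mathcal Z}=O(H\mathcal Z)=O(1).
$$

Hence $\mathcal P(u^\circ)=O(\mathcal P)$. Since $\int\beta i\le2\int\beta si\le2\mathcal Z$, we also obtain $\mathcal Z(u^\circ)=O(\mathcal Z)$. ∎

### B. Dynamic Testing with Additional Tests

The calendars of Section III amplify small errors. A dynamic policy can suppress these errors if it has spare tests. We exploit this by optimizing over the infection curve, using the standard technique of dynamic programming with rounded states [17].

**Proposition 9.** *Under Assumption 1, given an instance and a rational $\delta\in(0,1)$, one can compute a testing rate that uses at most $r_{\max}+\delta N$ tests and whose peak is at most that of every policy with stockpile $r_{\max}$. The running time is polynomial in the input length and $1/\delta$. The rate is given by an explicit formula in terms of a piecewise linear curve.*

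*Proof.* If $r\ge\beta_+H$, the rate $u=\beta_+N$ keeps $i\le i_0$ and is optimal. So assume $r<\beta_+H$. Below, $\Pi$ denotes a polynomial in $H$ that may change from line to line.

For an absolutely continuous curve $y$ with $y(0)=0$, define

$$
i_y=i_0e^y,\qquad s_y=(1-i_0)e^{-\int_0^t\beta i_y},\qquad m_y=(1-\theta)\Big(s_y+\gamma\int_0^ti_y\Big),
$$

$$
v_y=\beta s_y-\gamma-\dot y,\qquad \mathcal C(y)=\int_0^Hv_y\,(i_y+m_y)\,dt .
$$

If $v_y\ge0$, the rate $u=Nv_y(i_y+m_y)$ produces the infection curve $i_y$ and uses $N\mathcal C(y)$ tests. Every policy arises in this way.

Since $s_y\ge\frac12\exp(-\beta_+\int_0^ti_y)$, the function $m_y$ is bounded below by a positive constant. The curve of any policy therefore has $\int v_y=O(H)$, and hence total variation $O(H)$. We restrict attention to curves with $i_y\le2$, $|y|\le KH$ and $\dot y\le\beta_+$. All of these have total variation $O(H)$.

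Integration by parts gives

$$
\int_0^H\dot y\,(i_y+m_y)\,dt=i_y(H)-i_0+y(H)m_y(H)-\int_0^Hy\,\dot m_y\,dt,
$$

where $\dot m_y=(1-\theta)(\gamma-\beta s_y)i_y$. Thus $s_y$, $m_y$ and $\mathcal C(y)$ are $\Pi$-Lipschitz with respect to $\|y\|_{L^1}+|y(H)|$.

*Rounding a policy.* Take a time mesh $\Delta$, the reciprocal of a perfect square. A *grid curve* is linear on each cell and has node values in $\Delta^2\mathbb Z$. Given the curve $y$ of a policy, let $\hat y$ be the grid curve obtained by rounding $y(t)-\sqrt\Delta\,t$ down at the nodes.

The curve $\hat y$ lies below the linear interpolant of $y$, which is within $O(H\Delta)$ of $y$ in $L^1$. Hence $\max\hat y\le\max y$ and $s_{\hat y}\ge s_y-\Pi\Delta$. On each cell, the slope of $\hat y$ is at most the average of $\beta s_y-\gamma$, minus $\sqrt\Delta$, plus $\Delta$. Consequently,

$$
v_{\hat y}\ge\sqrt\Delta-\Pi\Delta,\qquad \mathcal C(\hat y)\le r+\Pi\sqrt\Delta. \tag{9}
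$$

*Searching the grid curves.* At each node, store the value of $y$ and approximations of $\int\beta i_y$, $\int i_y$ and the running cost. Round these approximations to $\Delta^2\mathbb Z$ after each cell. The first two integrals accumulate an error of $O(H\Delta)$. Since the total variation is $O(H)$, the computed values of $v_y$ and $\mathcal C(y)$ have errors at most $\Pi\Delta$. The number of states is polynomial in $H$ and $1/\Delta$.

Accept a path if its computed $v_y$ is at least $\sqrt\Delta/2$ on every cell and its computed cost is at most $r+\delta/2$. Choose $1/\Delta$ polynomially large in $H/\delta$. Then every accepted path has $v_y>0$ and $\mathcal C(y)\le r+\delta$. By (9), the curve $\hat y$ of every policy is accepted.

A bottleneck shortest-path computation finds an accepted path with the smallest maximum. Its testing rate has the required properties. ∎

**Remark 2.** Case (b) of Theorem 1 survives a doubling of the stockpile, which corresponds to $\delta=r$. Unless $\mathsf P=\mathsf{NP}$, the dependence on $1/\delta$ in Proposition 9 therefore cannot be replaced by a polynomial in $\log(1/\delta)$.

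## V. Conclusion

We studied how far the testing policies of [1] can be improved when the infection rate follows a known lockdown calendar. For both constant and dynamic policies, and unless $\mathsf P=\mathsf{NP}$, the best polynomial-time approximation factors have exponent 2 in $H$ for the peak and exponent 1 for the cumulative number of infections. Immediate use of the stockpile attains both exponents. With $\delta N$ additional tests, a dynamic policy that matches the optimal peak can be computed in time polynomial in the input length and $1/\delta$.

Two questions remain open. The first is whether the COST problem stays hard to approximate when the stockpile is a fixed fraction of the population. The second is the complexity of optimal testing when the infection rate never increases, as is assumed for the BEST policy.
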